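# Convex supports in random matrix theory: a sharp bound on the two-point resolvent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Hermitian matrices drawn uniformly from an arbitrary unitarily invariant convex body. We assume that the one- and two-point resolvents have large-$n$ limits, with a compactly supported spectral density. Unless this density is the arcsine law, the two-point resolvent is not the universal one. Its normalized Hilbert–Schmidt distance from the universal one is at least 1, and equality holds only for the formula known from restricted trace ensembles. For the density of any even convex polynomial potential, we determine all two-point resolvents that convex bodies produce. For the density of $M^{2p}$, the $j$-th power of a concave cutoff can restore universality if and only if $\lim j/n^2\ge 1/(2p-1)$.

## 1 Introduction

A Hermitian $n\times n$ random matrix can be confined by an exponential weight or by a wall. The standard examples are the canonical ensemble and the restricted trace ensembles (RTEs),

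$$
\mathcal P(M)\propto e^{-n\operatorname{Tr}V(M)},\qquad
\mathcal P_\phi(M)\propto\phi\Big(A^2-\frac1n\operatorname{Tr}V(M)\Big).
\tag{1.1}
$$

Here $\phi(x)$ is $\delta(x)$ (fixed trace), $\theta(x)$ (bounded trace) or $x^j\theta(x)$.

The choice matters for global universality. Let $G(z)$ be the mean of $\frac1n\operatorname{Tr}(z-M)^{-1}$, and let $G(z,w)$ be the covariance of two such traces. In a canonical ensemble with a regular one-cut density on $[-a,a]$, the limit of $n^2G(z,w)$ does not depend on the potential [2, 3]:

$$
G_0(z,w)=\frac1{2(z-w)^2}\left(\frac{zw-a^2}{\sqrt{(z^2-a^2)(w^2-a^2)}}-1\right).
\tag{1.2}
$$

Akemann, Cicuta, Molinari and Vernizzi [1] found that the RTEs with $V=M^{2p}$ give instead

$$
G_0(z,w)-\frac1{2p}\,\partial_z\big(zG(z)\big)\,\partial_w\big(wG(w)\big).
\tag{1.3}
$$

Akemann and Vernizzi [4] extended this to general polynomial potentials by loop equations. Local statistics remain universal in the cases treated in [4, 5], and multi-trace potentials are another known way to change (1.2) [6]. Rigorous results on global fluctuations cover rotationally invariant ensembles [7] and the variance of $\operatorname{Tr}M^2$ in Schatten balls [8]. Each of these works treats a special family of weights.

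We ask two questions about arbitrary walls. Can another shape bring the correlator closer to (1.2) than (1.3) is? Which correlators can a wall produce at all?

Some restriction on the shape is needed. One can cut a large region of eigenvalue space into small cells and keep a fraction of each cell proportional to the canonical weight. The flat matrix measure on the resulting set imitates the canonical ensemble as closely as desired. We impose only convexity, and call

$$
\mathcal P_{K,\psi}(M)\propto\psi(M)^j\,\mathbf 1_K(M)
\tag{1.4}
$$

a *convex ensemble*. The body $K$ is compact and convex with nonempty interior, $\psi$ is concave and positive inside $K$, both are unitarily invariant, and $j\ge0$ is an integer. All three may depend on $n$. For $j=0$ we call the ensemble *flat*. The RTEs with $\phi=x^j\theta(x)$ and convex $V$ belong to the class (1.4).

A sequence of ensembles *has the limit* $(\mu,C)$ if, for all real polynomials $f,h$,

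$$
\Big\langle\frac1n\operatorname{Tr}f(M)\Big\rangle\to\int f\,d\mu,\qquad
\operatorname{Cov}\big(\operatorname{Tr}f(M),\operatorname{Tr}h(M)\big)\to C(f,h),
\tag{1.5}
$$

where $\mu$ is a compactly supported probability measure and $C$ is finite. This means that $G(z)$ and $n^2G(z,w)$ converge term by term at infinity, as in [1]. We write $C(f)=C(f,f)$ and identify test polynomials that differ by a constant. In the Chebyshev basis, (1.2) is the form

$$
C_0(e_k,e_l)=\delta_{kl},\qquad e_k(x)=\frac2{\sqrt k}\,T_k(x/a),\quad k\ge1.
\tag{1.6}
$$

Section 2 answers the first question for every sequence with a limit and with $j=o(n^2)$. It also finds how large $j$ must be to restore (1.2) at the density of a monomial potential. Section 3 answers the second question for flat ensembles with the density of an even convex polynomial potential.

## 2 Non-universality of $G(z,w)$ for convex supports

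Consider convex ensembles with limit $(\mu,C)$ and with $j/n^2\to\kappa<\infty$. Let $[-a,a]$, $a>0$, contain the support of $\mu$. Double integrals are taken against $d\mu(x)\,d\mu(y)$. Put

$$
\tau(f)=\int f'\,d\mu,\qquad \sigma(f)=\int xf'\,d\mu .
$$

An antisymmetric polynomial $u(x,y)$ is a *flow for* $f$ if $2\int u(x,y)\,d\mu(y)=f'(x)$. Flows exist exactly when $\tau(f)=0$; one is then $\frac12(f'(x)-f'(y))$. Every flow satisfies $\iint(x-y)u=\sigma(f)$. Define

$$
Q(f)=\inf_{u\text{ flow for }f}\ \iint(x-y)^2u(x,y)^2,
\tag{2.1}
$$

with $Q(f)=\infty$ if $\tau(f)\neq0$. We first prove the following bound, and then apply it to the logarithmic potential of $\mu$.

**(A)** *For every polynomial $f$,*

$$
C(f)\le Q(f)-\frac{\sigma(f)^2}{1+\kappa}.
\tag{2.2}
$$

We need a dimensional form of the Brascamp–Lieb inequality [9], due to Bolley, Gentil and Guillin [10]. Let $W$ be smooth and convex on a bounded open convex set $\Omega\subset\mathbb R^d$, and average with the weight $e^{-W}$. Let $F$ and $\Gamma\ge0$ be smooth, with $F$ and $W$ square integrable. Then

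$$
(\nabla F\cdot v)^2\le\Gamma\,\nabla^2W(v,v)\ \text{ for all }v
\quad\Longrightarrow\quad
\operatorname{Var}(F+tW)\le\langle\Gamma\rangle+d\,t^2
\tag{2.3}
$$

for all real $t$. The case $F=0$ is the varentropy bound of Nguyen and Wang; see [11].

Our domains have boundaries and our Hessians are degenerate, so we include a proof in the manner of [12]. By passing to limits, we may shrink $\Omega$ to a relatively compact convex subdomain and replace $W,\Gamma$ by $W+\epsilon|x|^2,\ \Gamma+\epsilon$. The function $\Phi(s,x)=W+sF+s^2\Gamma/2$ then has a positive definite Hessian at $s=0$, so it is convex for small $|s|$. Its perspective $\alpha\Phi(s/\alpha,x/\alpha)$ is convex as well. By Prékopa's theorem, marginals of log-concave functions are log-concave. Hence

$$
d\log\alpha+\log\int_\Omega\exp\Big(-\alpha W-sF-\frac{s^2\Gamma}{2\alpha}\Big)dx
$$

is concave near $(\alpha,s)=(1,0)$. Its second derivative along $\alpha=1+ts$ gives (2.3).

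We now turn to the ordered eigenvalues $\lambda_1<\dots<\lambda_n$, and abbreviate $\lambda_{il}=\lambda_i-\lambda_l$, and likewise for other vectors. The Vandermonde factor is $e^{-W}$, where

$$
W=-\sum_{i\ne l}\log|\lambda_{il}|,\qquad
\nabla W\cdot v=-\sum_{i\ne l}\frac{v_{il}}{\lambda_{il}},\qquad
\nabla^2W(v,v)=\sum_{i\ne l}\frac{v_{il}^2}{\lambda_{il}^2}.
\tag{2.4}
$$

The convexity of $W$ is a standard tool for log-gases [13]. The eigenvalue law of (1.4) is the $\lambda$-marginal of $e^{-W}$ on the convex set

$$
\Omega=\{(\lambda,y)\in\mathbb R^n\times\mathbb R^j:\ \lambda_1<\dots<\lambda_n,\ \operatorname{diag}\lambda\in\operatorname{int}K,\ |y|<\psi(\operatorname{diag}\lambda)\}.
$$

Thus (2.3) applies with $d=n+j$.

The Hessian (2.4) vanishes on translations, so we remove that mode. Fix $f$ with $\tau(f)=0$ and set

$$
\eta=\frac1n\big(\operatorname{Tr}M-\langle\operatorname{Tr}M\rangle\big),\qquad F_0=\operatorname{Tr}f(M-\eta).
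$$

By (1.5), each normalized trace converges in $L^2$ to a constant. It is bounded in every $L^q$ by Jensen's inequality, so it converges in every $L^q$, $q<\infty$. The centered variable $n\eta$ is log-concave with bounded variance, so all its moments are bounded [14]. In the finite expansion

$$
F_0-\operatorname{Tr}f(M)=-n\eta\cdot\frac1n\operatorname{Tr}f'(M)+\sum_{k\ge2}\frac{(-\eta)^k}{k!}\operatorname{Tr}f^{(k)}(M),
$$

every term therefore tends to zero in $L^2$. It follows that $\operatorname{Var}F_0\to C(f)$.

Let $u$ be a flow for $f$. We correct it at finite $n$ by setting

$$
r_i=\partial_iF_0-\frac2n\sum_l u(\lambda_i,\lambda_l),\qquad
U_{il}=u(\lambda_i,\lambda_l)+\frac12(r_i-r_l).
$$

Translation invariance of $F_0$ gives $\sum r_i=0$, and hence $\nabla F_0\cdot v=\frac1n\sum_{i,l}U_{il}v_{il}$. For real $\gamma$, the function $F=F_0+\gamma W/n$ satisfies

$$
\nabla F\cdot v=\frac1n\sum_{i\ne l}(\lambda_{il}U_{il}-\gamma)\frac{v_{il}}{\lambda_{il}}.
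$$

The Cauchy–Schwarz inequality and (2.3), with $t=-\gamma/n$, yield

$$
\operatorname{Var}F_0\le\Big\langle\frac1{n^2}\sum_{i,l}(\lambda_{il}U_{il}-\gamma)^2\Big\rangle+\frac{n+j}{n^2}\,\gamma^2.
\tag{2.5}
$$

The residual $r_i$ is a polynomial in $\lambda_i$. Its coefficients are polynomials in $\eta$ and the normalized traces, and they tend to zero in every $L^q$. We may therefore pass to the limit:

$$
C(f)\le\iint(x-y)^2u^2-2\gamma\,\sigma(f)+(1+\kappa)\gamma^2 .
$$

Minimizing over $\gamma$ and $u$ proves (A).

To compare $C$ with $C_0$, put

$$
m_k=\int e_k\,d\mu,\qquad \Lambda=\sum_{k\ge1}m_k^2\in[0,\infty].
\tag{2.6}
$$

We have $\Lambda=0$ exactly when $\mu$ is the arcsine law $d\omega=dx/(\pi\sqrt{a^2-x^2})$. If $\mu$ has an atom, Wiener's lemma shows that the Cesàro means of $km_k^2$ have a positive limit, so $\Lambda=\infty$.

Choose even polynomials $\ell_\nu$ within $1/\nu$ of $\frac12\log(x^2+\nu^{-2})$ in $C^1[-2a,2a]$. Then $\ell_\nu'(x-y)$ is a flow for

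$$
f_\nu(x)=2\int\ell_\nu(x-y)\,d\mu(y),
$$

and $(x-y)\ell_\nu'(x-y)\to\mathbf 1_{x\ne y}$ boundedly. By (A),

$$
\limsup_\nu C(f_\nu)\le
\begin{cases}\kappa/(1+\kappa)&\text{if }\mu\text{ has no atoms},\\ 1&\text{in all cases}.\end{cases}
\tag{2.7}
$$

The kernel $2\log|x-y|$ is integrable against $\omega\otimes\mu$, and its Chebyshev expansion is $2\log(a/2)-\sum_ke_k(x)e_k(y)$. By dominated convergence, the coefficient of $e_k$ in $f_\nu$ tends to $-m_k$. Fatou's lemma gives

$$
\liminf_\nu C_0(f_\nu)\ge\Lambda .
\tag{2.8}
$$

If $C=C_0$, these two bounds first give $\Lambda\le1$, which excludes atoms. They then give

$$
C=C_0\quad\Longrightarrow\quad\Lambda\le\frac\kappa{1+\kappa}.
\tag{2.9}
$$

Suppose now that $\kappa=0$ and $\Lambda>0$. Identify a polynomial with its coefficient vector in $\ell^2$, so that $C_0(f)=|f|^2$. With or without atoms, (2.7) and (2.8) show that the unit vectors $\hat f_\nu=f_\nu/|f_\nu|$ satisfy $C(\hat f_\nu)\to0$.

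Assume that the matrix $B=1-C$ is Hilbert–Schmidt. Then $C$ is bounded and nonnegative, so $C\hat f_\nu\to0$ and $\hat f_\nu=B\hat f_\nu+o(1)$. Since $B$ is compact, a subsequence converges in norm to a unit vector $\hat f$ with $B\hat f=\hat f$. The coefficients of $f_\nu$ converge to $-m_k$. Looking at a nonzero coordinate of $\hat f$, we see that $|f_\nu|$ has a finite limit along this subsequence. Thus $\Lambda<\infty$ and $\hat f=-m/\sqrt\Lambda$, and

$$
\|B\|_{\rm HS}^2=1+\|B-mm^{T}/\Lambda\|_{\rm HS}^2 .
$$

This proves the lower bound on non-universality.

**(B)** *If $j=o(n^2)$ and $\mu$ is not the arcsine law on $[-a,a]$, then*

$$
\sum_{k,l\ge1}\big(C(e_k,e_l)-\delta_{kl}\big)^2\ \ge\ 1 .
\tag{2.10}
$$

*Equality holds exactly when $\Lambda<\infty$ and $C(e_k,e_l)=\delta_{kl}-m_km_l/\Lambda$, that is, when*

$$
n^2G(z,w)\to G_0(z,w)-\frac1\Lambda\Big(G(z)-\frac1{\sqrt{z^2-a^2}}\Big)\Big(G(w)-\frac1{\sqrt{w^2-a^2}}\Big).
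\tag{2.11}
$$

The expression (2.11) has the form obtained for RTEs in [4]. For monomials, (1.3) reads $C=C_0-\sigma^2/2p$. There $B$ has rank one and only finitely many nonzero entries. It has the eigenvalue 1 by the argument above, so it realizes equality. Hence (1.3) is the unique closest approach to universality among all convex bodies with the same density.

The arcsine exception does occur. The flat ensemble on the operator norm ball $\|M\|\le a$ is the Legendre ensemble, whose limit is $(\omega,C_0)$ [15].

Next we show that (2.9) is sharp for monomials, using the scaling argument of [1]. Let $R(M)$ be invariant, positive for $M\ne0$, and positively homogeneous of degree one. Under any density that depends only on $R$, the matrix $\hat M=M/R$ is independent of $R$ and always has the same law. For functions $X,X'$ of $\hat M$,

$$
\operatorname{Cov}(R^kX,R^lX')=\langle R^{k+l}\rangle\operatorname{Cov}(X,X')+\operatorname{Cov}(R^k,R^l)\langle X\rangle\langle X'\rangle .
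$$

Suppose that $\langle R^k\rangle\to1$ and $n^2\operatorname{Cov}(R^k,R^l)\to\rho\,kl$. Then $M$ has a limit if and only if $\hat M$ has one, the densities agree, and

$$
C(f)=\hat C(f)+\rho\,\sigma(f)^2 .
\tag{2.12}
$$

The radial volume element is $R^{n^2-1}dR$. The moments of the Beta and Gamma distributions therefore give

$$
\rho=0\ \text{ for }\theta(1-R),\qquad
\rho=\frac1q\ \text{ for }e^{-n^2R^q/q},\qquad
\rho=\frac\kappa{1+\kappa}\ \text{ for }(1+\kappa-R)_+^j .
\tag{2.13}
$$

Let $V=gx^{2p}$ with $g>0$. The canonical ensemble has the limit $(\mu_V,C_0)$, where $\mu_V$ is the equilibrium measure and $[-a,a]$ is its support [3]. On the support, $V(x)-2\int\log|x-y|\,d\mu_V(y)$ is constant. Thus $\Lambda=C_0(V)$, which equals $1/2p$ because $n\operatorname{Tr}V$ is a Gamma variable of shape $n^2/2p$. By (2.9), universality requires $\kappa\ge1/(2p-1)$.

Conversely, take the norm $R=(2pg\,n^{-1}\operatorname{Tr}M^{2p})^{1/2p}$. The second weight in (2.13), with $q=2p$, is the canonical one. The third has the same $\rho$ when $\kappa=1/(2p-1)$, and hence the same limit. The same density serves for any larger exponent $j'$, since $\psi^{j/j'}$ is concave. We have proved:

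**(C)** *For $V=gx^{2p}$, there are convex ensembles with $j/n^2\to\kappa$ and limit $(\mu_V,C_0)$ if and only if $\kappa\ge1/(2p-1)$.*

For the Gaussian and quartic densities, the following compactly supported weights are universal and have the smallest possible $\kappa$:

$$
\begin{aligned}
V=gM^2:&\qquad\Big[2-\big(2g\,n^{-1}\operatorname{Tr}M^2\big)^{1/2}\Big]_+^{\,n^2},\\
V=gM^4:&\qquad\Big[\tfrac43-\big(4g\,n^{-1}\operatorname{Tr}M^4\big)^{1/4}\Big]_+^{\lceil n^2/3\rceil}.
\end{aligned}
\tag{2.14}
$$

The fixed trace ensemble also has an analogue for any body with $0$ in its interior, namely the radial projection $\hat M$ onto the boundary. By (2.12) it has the same limit as the flat ensemble, so (A) and (B) hold for it with $\kappa=0$.

## 3 Realization of all admissible two-point resolvents

We now show that (A) is the only restriction on a flat ensemble, apart from positivity.

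**(D)** *Let $\mu$ be the equilibrium measure of a nonconstant even convex polynomial $V$. A symmetric bilinear form $C$ on polynomials modulo constants occurs in a limit $(\mu,C)$ of flat convex ensembles if and only if*

$$
0\le C(f)\le Q(f)-\sigma(f)^2\qquad\text{for all }f.
\tag{3.1}
$$

Necessity is (A). For sufficiency we first dualize $Q$ and reduce to finitely many modes. We then construct the bodies and bound their variances from both sides.

The density of $\mu$ is $\sqrt{a^2-x^2}$ times a polynomial that is positive on $[-a,a]$. With $D\xi=(\xi(x)-\xi(y))/(x-y)$, the equilibrium condition gives $\int V'\xi\,d\mu=\iint D\xi$ for all polynomials $\xi$ [3, 16]. We claim that

$$
Q(f)=\sup_{\xi\text{ polynomial}}\Big\{2\int f'\xi\,d\mu-\iint(D\xi)^2\Big\}.
\tag{3.2}
$$

The last term is the Dirichlet form of the free Poincaré inequality [17].

Both sides are infinite if $\tau(f)\ne0$. Otherwise every flow satisfies $\int f'\xi\,d\mu=\iint(x-y)u\,D\xi$, which gives "$\ge$".

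For "$\le$", let $J$ have minimal norm in the $L^2(\mu\otimes\mu)$-closure of the functions $(x-y)u$, where $u$ runs over the flows for $f$. Then $\iint J^2=Q(f)$. For antisymmetric $u$, write $\bar u(x)=\int u(x,y)\,d\mu(y)$. The map $Pu=\bar u(x)-\bar u(y)$ is an orthogonal projection and preserves polynomials. By minimality, $(x-y)J$ is orthogonal to $u-Pu$ for every antisymmetric polynomial $u$. It therefore lies in the range of $P$, so $J=D\xi$ for some $\xi\in L^2(\mu)$. For this $\xi$, the expression in braces equals $Q(f)$.

It remains to approximate $\xi$ by polynomials in the norm $(\int\xi^2d\mu+\iint(D\xi)^2)^{1/2}$. The dilates $\xi(sx)$, $s\uparrow1$, are bounded in this norm because the density is comparable to $\sqrt{a^2-x^2}$. They converge to $\xi$ locally in $L^2$, and hence weakly for this norm. Each dilate belongs to $H^{1/2}(-a,a)$, whose norm is stronger and in which polynomials are dense. Since closed subspaces are weakly closed, (3.2) follows.

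On $\ker\tau$, $Q$ is a quadratic form. By (3.2) it is positive definite, $Q\ge\sigma^2$, and $Q(V)=\sigma(V)=1$. Thus $V$ is a null vector of $Q-\sigma^2$, and of every $C$ obeying (3.1).

We will prove the following special case of (D). Let $h_0=V$, and let $h_1,\dots,h_s$ be polynomials in $\ker\sigma$ with $\tau(h_1)\ne0$. Then some sequence of flat convex ensembles has the limit $(\mu,\,S-\frac12\sigma^2)$, where

$$
S(f)=\min_{c\in\mathbb R^{s+1}}\Big\{Q\Big(f-\sum_\alpha c_\alpha h_\alpha\Big)+|c|^2\Big\}.
\tag{3.3}
$$

To see that this suffices, fix $C$ obeying (3.1) and $N\ge\deg V$. Let $E$ be the space of polynomials of degree at most $N$ in $\ker\sigma$. It contains $x$, and $\tau(x)=1$. By mixing $C$ with a small positive definite form below $Q$, we may assume that $C$ is positive definite on $E$, at the cost of an arbitrarily small error.

Choose a $C$-orthonormal basis $\chi_1,\dots,\chi_s$ of $E$ such that $\chi_2,\dots,\chi_s$ span $E\cap\ker\tau$ and diagonalize $Q$ there. Then $q_\alpha=Q(\chi_\alpha)\ge1$ and $q_1=\infty$. Put $h_\alpha=(1-1/q_\alpha)^{1/2}\chi_\alpha$. The minimum in (3.3) splits into one-variable problems and gives

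$$
S\Big(x_0V+\sum_{\alpha\ge1}x_\alpha\chi_\alpha\Big)=\frac12x_0^2+\sum_{\alpha\ge1}x_\alpha^2 .
$$

Thus $S-\frac12\sigma^2=C$ in degrees up to $N$. A diagonal sequence, along which $N\to\infty$ and the error tends to zero sufficiently slowly, proves (D).

We now construct the bodies for (3.3), taking $n$ large. Put $V_n=V+n^{-1/4}x^2$, and let $b_1<\dots<b_n$ minimize $W+n\sum V_n(\lambda_i)$. These are weighted Fekete points for the convex field $\frac n{n-1}V_n$. They lie in the support of its equilibrium measure, which is contained in $[-a,a]$. Since this field tends to $V$ uniformly on $[-a,a]$, the points asymptotically minimize the energy for $V$, and their distribution tends to $\mu$ [16, Sec. III.1]. They satisfy

$$
nV_n'(b_i)=2\sum_{l\ne i}\frac1{b_{il}},\qquad \sum_ib_iV_n'(b_i)=n-1 .
\tag{3.4}
$$

Set $h_{0,n}=V_n$. For $\alpha\ge1$ set $h_{\alpha,n}=h_\alpha-\epsilon_{\alpha,n}V_n$, where $\epsilon_{\alpha,n}=\frac1{n-1}\sum b_ih_\alpha'(b_i)\to0$. Define the following linear functions of the ordered eigenvalues:

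$$
Y_\alpha(\lambda)=\sum_ih_{\alpha,n}'(b_i)\lambda_i .
$$

Potentials of this kind also occur in the theory of free moment measures [18]. By (3.4),

$$
Y(b)=(n-1,0,\dots,0),\qquad Y_0(\lambda)=\frac1n\sum_{i\ne l}\frac{\lambda_{il}}{b_{il}} .
\tag{3.5}
$$

Let $\Pi$ be the nearest-point projection onto the cone $\mathcal C=\{(\zeta_0,\zeta'):|\zeta'|\le n^{-1/3}\zeta_0\}\subset\mathbb R^{s+1}$. Our body is

$$
K=\{H\le n^2/2\},\qquad
H=\frac n{2(n-1)}|\Pi Y|^2=\frac n{n-1}\max_{\zeta\in\mathcal C}\Big(\zeta\cdot Y-\frac12|\zeta|^2\Big).
\tag{3.6}
$$

For $\zeta\in\mathcal C$, the polynomial $\sum\zeta_\alpha h_{\alpha,n}$ is convex on $[-a,a]$, because $V_n''\ge2n^{-1/4}\gg n^{-1/3}$. Hence $\zeta\cdot Y=\sum t_i\lambda_i$ with $t_1\le\dots\le t_n$. Such a sum is convex in $M$: it is the maximum of $\operatorname{Tr}(TM)$ over Hermitian $T$ with eigenvalues $t_i$. Therefore $H$ is convex in $M$.

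Moreover, $Y_0>0$ unless $M$ is scalar, while a nonzero scalar matrix has $Y_0=0$ and $Y_1\ne0$. In both cases $H>0$. Since $H$ is positively homogeneous of degree two, $K$ is an invariant convex body. By (2.12) and (2.13), with $R=\sqrt{2H}/n$ and $q=2$, it is enough to show that the weight $e^{-H}$ has the limit $(\mu,S)$. All averages below refer to this weight.

We first localize the eigenvalues. The energy $\mathcal E=W+H-W(b)-H(b)$ is convex. Wherever $Y\in\mathcal C$, (3.5) gives

$$
\mathcal E=\sum_{i\ne l}I\Big(\frac{\lambda_{il}}{b_{il}}\Big)+\frac n{2(n-1)}|Y-Y(b)|^2,\qquad I(t)=t-1-\log t .
\tag{3.7}
$$

In particular, $\mathcal E$ has its minimum $0$ at $b$. Let $\Omega=\{\mathcal E<4n\}$. At a point of $\Omega$ with $Y\in\mathcal C$ we have $|Y-Y(b)|<\sqrt{8n}$, so $Y$ is in the interior of $\mathcal C$. Since $\Omega$ is connected, (3.7) holds on all of $\Omega$.

Put $\delta_i=\lambda_i-b_i$. The inequality $|t-1|\le\text{const}\,\big(I(t)+\sqrt{I(t)}\big)$ and (3.7) give, uniformly on $\Omega$,

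$$
\max_i\frac1n\sum_l|\delta_{il}|=O(1),\qquad \frac1{n^2}\sum_{i,l}|\delta_{il}|=O(n^{-1/2}).
$$

The mean of the $\delta_i$ is also $O(n^{-1/2})$, because $Y_1(\delta)=O(\sqrt n)$ and $\frac1nY_1(1,\dots,1)\to\tau(h_1)\ne0$. Hence

$$
\max_i|\lambda_i|=O(1),\qquad \frac1n\sum_i|\lambda_i-b_i|=O(n^{-1/2})\qquad\text{on }\Omega .
\tag{3.8}
$$

Convexity along rays from $b$ now gives $\max|\lambda_i|\le\text{const}\,(1+\mathcal E/n)$ everywhere. It also gives $\mathcal E(\frac{\lambda+b}2)\le\frac12\mathcal E(\lambda)$, so $\langle e^{\mathcal E/2}\rangle\le2^n$ by a change of variables. Consequently, the complement of $\Omega$ contributes exponentially little to the average of any quantity of polynomial growth in $n$ and $\lambda$. In particular, the limiting density is $\mu$.

For the upper bound on the variance, note that on $\Omega$

$$
\nabla^2\mathcal E(v,v)\ \ge\ \sum_{i\ne l}\frac{v_{il}^2}{\lambda_{il}^2}+|Y(v)|^2\ \ge\ \text{const}\cdot n|v|^2 .
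\tag{3.9}
$$

Indeed, by (3.8) the sum controls the part of $v$ orthogonal to $(1,\dots,1)$, and $Y_1(v)$ then controls the remaining part. Fix $c\in\mathbb R^{s+1}$ and a flow $u$ for $f-\sum c_\alpha h_\alpha$. Then

$$
\nabla\operatorname{Tr}f\cdot v=\frac1n\sum_{i,l}u(\lambda_i,\lambda_l)v_{il}+c\cdot Y(v)+r\cdot v,
$$

where

$$
r_i=f'(\lambda_i)-\frac2n\sum_lu(\lambda_i,\lambda_l)-\sum_\alpha c_\alpha h_{\alpha,n}'(b_i).
$$

By (3.8), $|r|^2=o(n)$ uniformly on $\Omega$. The Cauchy–Schwarz inequality and (3.9) give

$$
(\nabla\operatorname{Tr}f\cdot v)^2\le\Big(\iint(x-y)^2u^2+|c|^2+o(1)\Big)\nabla^2\mathcal E(v,v).
$$

We apply (2.3) on $\Omega$, with $\mathcal E$ in place of $W$ and with $t=0$. Minimizing over $u$ and $c$ gives

$$
\limsup\operatorname{Var}\operatorname{Tr}f\le S(f).
\tag{3.10}
$$

For the lower bound we use loop equations. For a polynomial $\xi$, let

$$
X_\xi=\frac1n\sum_i\xi(\lambda_i)\partial_i,\qquad
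L_\xi=X_\xi H-\frac1n\sum_{i,l}D\xi(\lambda_i,\lambda_l),
$$

with $D\xi(x,x)=\xi'(x)$. The density vanishes where eigenvalues collide. Integration by parts therefore gives $\langle L_\xi F\rangle=\langle X_\xi F\rangle$ whenever $F$ is locally Lipschitz and $F,\nabla F$ have polynomial growth. In particular,

$$
\langle L_\xi\rangle=0,\qquad \operatorname{Cov}(L_\xi,\operatorname{Tr}f)\to\int f'\xi\,d\mu .
$$

The gradient of $\frac12|\Pi Y|^2$ is the 1-Lipschitz map $\Pi$. We may thus take $F=L_\xi$, and we have $\nabla^2H(v,v)\le\frac n{n-1}|Y(v)|^2$ almost everywhere. Differentiation gives

$$
X_\xi L_\xi=\nabla^2H(X_\xi,X_\xi)+\frac1{n^2}\sum_{i,l}D\xi(\lambda_i,\lambda_l)^2+\frac1nL_{\xi\xi'} .
$$

The last term has mean zero, so by (3.8)

$$
\limsup\langle L_\xi^2\rangle\le\iint(D\xi)^2+\sum_\alpha\Big(\int h_\alpha'\xi\,d\mu\Big)^2 .
$$

Expanding $\operatorname{Var}(\operatorname{Tr}f-L_\xi)\ge0$, we obtain

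$$
\liminf\operatorname{Var}\operatorname{Tr}f\ \ge\ \sup_\xi\Big\{2\int f'\xi\,d\mu-\iint(D\xi)^2-\sum_\alpha\Big(\int h_\alpha'\xi\,d\mu\Big)^2\Big\}.
\tag{3.11}
$$

The supremum is finite by (3.10). By the Riesz representation theorem it equals $\iint J^2+|c|^2$, for some $J\in L^2(\mu\otimes\mu)$ and $c\in\mathbb R^{s+1}$ such that

$$
\int\Big(f-\sum_\alpha c_\alpha h_\alpha\Big)'\xi\,d\mu=\iint J\,D\xi\qquad\text{for all polynomials }\xi .
$$

Now (3.2) gives $Q(f-\sum c_\alpha h_\alpha)\le\iint J^2$, so the supremum is at least $S(f)$. Together with (3.10), this shows that $\operatorname{Var}\operatorname{Tr}f\to S(f)$. The covariances follow by polarization, and (D) is proved.

For the semicircle law the classification is explicit. Take $V=x^2/2$ and $a=2$, and let $U_k$ be the Chebyshev polynomials orthonormal for $\mu$. Then $e_k'=\sqrt k\,U_{k-1}$ and $DU_k=\sum_{i+l=k-1}U_i(x)U_l(y)$. By (3.2), a polynomial $f=\sum_{k\ge2}x_ke_k$ has $Q(f)=\sum\frac k{k-1}x_k^2$, while $\sigma(f)^2=2x_2^2$. The possible matrices $C_{kl}=C(e_k,e_l)$ are therefore exactly the positive semidefinite ones with

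$$
C_{22}=0,\qquad (C_{kl})_{k,l\ge3}\le\operatorname{diag}\Big(\frac32,\frac43,\frac54,\dots\Big).
\tag{3.12}
$$

Thus $\operatorname{Var}\operatorname{Tr}M^2\to0$ whatever the shape of the body. In contrast, the limiting variance of $\operatorname{Tr}(M^3-3M)$ can take any value in $[0,9/2]$, while its canonical and RTE value is 3. A convex wall can therefore increase fluctuations as well as suppress them.

We add that, for the densities in (D), the bound (2.2) is sharp for every $\kappa$. Apply the construction to $C(f)=(Q-\sigma^2)(f-\tau(f)x)$, and let $R$ be the gauge of the resulting body. By (2.12) and (2.13), the convex ensemble $(1+\kappa-R)_+^j$ gives equality in (2.2) for all $f$ with $\tau(f)=0$.

## 4 Conclusions

The non-universality found in [1] is a consequence of convexity. Whenever the limit (1.5) exists and $j=o(n^2)$, no convex ensemble has the universal two-point resolvent unless its density is the arcsine law. At the density of $M^{2p}$, no such ensemble comes closer than (1.3) in the distance (2.10). To restore universality there, the exponent of a concave cutoff must reach $n^2/(2p-1)$ to leading order, and this value is enough.

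For flat ensembles with the density of an even convex polynomial potential, the inequalities (3.1) describe all possible two-point resolvents. We have not determined the corresponding set for $\kappa>0$, or the restrictions that convexity places on the resolvents with three or more arguments.
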